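# Local Minimax Exponent for Regression Estimation from a Size-Biased Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise regression in dimension $d$ when a stationary record is selected as a whole, with probability proportional to the product of the weights of its observations, as under survivorship bias. The weight $w$ is known, bounded and bounded away from zero. We show that ergodicity and martingale errors do not then guarantee the existence of a consistent estimator. Suppose instead that the population is $\psi$-mixing at a known exponential rate $\gamma$, and that the conditional mean given the past has known smoothness $s$ at the point of interest. Under standard design and moment conditions, we construct an estimator with error $n^{-r+o(1)}$, where $r$ is given by a variational formula in Rényi divergence rates. This exponent is locally optimal at every Markov population that is affected by the bias, has a transition density bounded above and below, mixes at a rate faster than $\gamma$, and has bounded nondegenerate responses. At an independent population, and for $\gamma$ above an explicit threshold,
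$$1/r=2+d/s+\gamma^{-1}\log\{\mathbb E(w)\,\mathbb E(1/w)\}.$$
The constant that measures the cost of size bias in independent samples thus moves into the exponent.

## 1 Introduction

In the usual theory of biased data, a known weight that is bounded above and below affects constants but not rates. A pair with population density $f$ is observed with density
$$f_w(x,y)\propto w(x,y)f(x,y),\tag{1.1}$$
and the bias is removed by giving each observation the weight $1/w$. For independent data this was developed by Ahmad (1995), Sköld (1999) and Cristóbal and Alcalá (2000). In density estimation, Efromovich (2004) showed that the bias amounts to dividing the sample size by a coefficient of difficulty, essentially $\mathbb E(w)\mathbb E(1/w)$. Chaubey, Laïb and Li (2011) carried the regression theory over to stationary ergodic data. They obtain the rates of the independent case without mixing, by assuming that the inverse-weighted errors of the *observed* process are martingale differences.

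This raises the question of what happens when the martingale assumption is made on the *population*, and the dependent sample is then size-biased. Let $Z_i=(X_i,Y_i)$ be a stationary process with law $P$. Suppose that we observe $Z_1,\dots,Z_n$ under the law $P_n^w$ given by
$$\frac{dP_n^w}{dP}=\frac{W_{1,n}}{\mathbb E W_{1,n}},\qquad W_{a,b}:=\prod_{t=a}^b w(Z_t).\tag{1.2}$$
For independent pairs, (1.2) is exactly a sample from (1.1). In general it is the law of a record that has survived $n$ periods, when the chance of surviving period $t$ is proportional to $w(Z_t)$. Selection of entire histories arises for surviving markets (Brown *et al.* (1995)) and for lineages drawn from a growing cell population (Nozoe *et al.* (2017)). The new difficulty is that a response influences later observations, and so it is also selected through their weights.

Earlier corrections for such selection exploit a Markov structure. Braunsteins *et al.* (2022) and Hautphenne and Horton (2025) treat branching models conditioned on survival. In asset pricing, a multiplicative change of measure is inverted through a Perron–Frobenius problem; see Ross (2015) and, for nonparametric estimation, Christensen (2017).

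The work closest to ours in method is Hu and Wager (2023), on off-policy evaluation with hidden states. They multiply the last $k$ policy ratios and balance mixing against variance. Their minimax exponent is expressed through the mixing time and a uniform bound on the ratios. We borrow the idea of a truncated product. In our problem the weights are not normalized, the bias comes from the future, and the exponent is determined population by population. It is not always given by a variance calculation.

Our goal is to determine the cost of (1.2). Section 2 defines the estimator. Section 3 gives its exponent under exponential $\psi$-mixing and proves that this exponent is locally optimal at regular Markov populations. It also shows that even geometric uniform mixing does not ensure consistent estimation. Section 4 contains two examples, and the proofs are in Section 5.

## 2 Look-Ahead Estimator of the Regression Function

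Let $X_i\in[0,1]^d$ and $Y_i\in\mathbb R$, $i\in\mathbb Z$. We estimate $m(x)=\mathbb E(\phi(Y_0)\mid X_0=x)$ for a given function $\phi$, at a fixed point $x$ that may lie on the boundary. Put
$$\mathcal F_i=\sigma(Z_t,\ t\le i),\qquad \mathcal G_i=\mathcal F_i\vee\sigma(X_{i+1}).$$
We write $\mathbb E$ and $\mathbb E_w$ for expectations under $P$ and $P_n^w$.

For an $\mathcal F_i$-measurable $U$ and $1\le i\le n-k$, Bayes' formula gives
$$\mathbb E_w\Big(\frac{U}{W_{i,i+k}}\,\Big|\,\mathcal G_{i-1}\Big)=\frac{\mathbb E(U\,W_{i+k+1,n}\mid\mathcal G_{i-1})}{\mathbb E(W_{i,n}\mid\mathcal G_{i-1})}.\tag{2.1}$$
Take $U$ to be the regression error. For $k=0$, which is the usual weighting, the right side need not be small. It becomes small once the population has had $k$ steps in which to forget $U$.

We therefore define $m_{k,h}(x)$ as the value at $x$ of the polynomial $g$ of degree less than $s$ that minimizes
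$$\sum_{i=1}^{n-k}\frac{I\{|X_i-x|\le h\}}{W_{i,i+k}}\,\{\phi(Y_i)-g(X_i)\}^2.\tag{2.2}$$
Here $|\cdot|$ is the maximum norm. We set $m_{k,h}(x)=0$ if the minimizer is not unique.

### 2.1 Notation and assumptions

Let
$$\psi(j)=\sup\Big|\frac{P(A\cap B)}{P(A)P(B)}-1\Big|,$$
where the supremum is over non-null events $A\in\mathcal F_0$ and $B\in\sigma(Z_t,\ t>j)$. We use the following conditions, with $s>0$.

**(A1)** The function $w$ is known and $1\le w\le K$.

**(A2)** $\psi(j)\le\bar\psi(j)$ for $j\ge1$, where $\bar\psi(j)\downarrow0$.

**(A3)** $X_0$ has a density between $1/L$ and $L$ on $[0,1]^d$.

**(A4)** $\mathbb E(\phi(Y_i)^2\mid\mathcal G_{i-1})\le L$, and for some polynomial $q$ of degree less than $s$,
$$|\mathbb E(\phi(Y_i)\mid\mathcal G_{i-1})-q(X_i)|\le L|X_i-x|^s\quad\text{a.s.}$$

Condition (A1) is assumed throughout; its lower bound 1 is a normalization. Condition (A2) holds, with exponential decay, for an autoregression $Y_i=X_{i+1}$ whose transition density is bounded above and away from zero.

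Condition (A4) is a pointwise smoothness condition in the manner of Sacks and Ylvisaker (1978), and it gives $m(x)=q(x)$. Its second part holds if $m$ is Hölder of order $s$ and the population has martingale errors, that is,
$$\mathbb E(\phi(Y_i)\mid\mathcal G_{i-1})=m(X_i)\quad\text{a.s.}\tag{2.3}$$
We denote by $\mathcal P(\gamma,L)$ the class of stationary laws satisfying (A2)–(A4) with $\bar\psi(j)=Le^{-\gamma j}$.

The strength of the bias is described by
$$p(c)=\lim_{k\to\infty}\frac1k\log\mathbb E W_{1,k}^c,\qquad \Lambda(\theta)=\theta p(1)+p(-\theta),\quad 0\le\theta\le1.\tag{2.4}$$
The limit exists by Lemma 1. The function $\Lambda$ is convex and nonnegative, vanishes at 0, and has Lipschitz constant at most $\log K$. The ratio $\Lambda(\theta)/\theta$ is the Rényi divergence of order $1+\theta$, per observation, of the population law from the biased law. For independent pairs, $\Lambda(\theta)=\theta\log\mathbb E w+\log\mathbb E w^{-\theta}$.

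## 3 Main Results

For $P\in\mathcal P(\gamma,L)$ define
$$r(P)=\max_{0\le\theta\le1}\ \frac{\theta}{1+\theta+\theta d/s+\Lambda(\theta)/\gamma}.\tag{3.1}$$

### 3.1 Consistency with rate

The first result is a deviation bound. It makes no assumption on the dependence of the observed process beyond what follows from (1.2).

**Theorem 1.** *Assume (A1)–(A4). There is a constant $C$, depending only on $d,s,K,L,\bar\psi$, such that for $1\le k\le n/2$, $0<h\le1/2$, $0<t\le1$ and $0\le\theta\le1$,*
$$P_n^w\Big(|m_{k,h}(x)-m(x)|>C\{h^s+\bar\psi(k)+t\}\Big)\le\frac{Ck\,e^{k\Lambda(\theta)}}{(nh^d)^{\theta}\,t^{1+\theta}}.$$

In particular, the estimator is consistent under (A1)–(A4) if $k\to\infty$ and $h\to0$ slowly enough.

The best $k$ depends on $\Lambda$, which can be estimated. Put $k_0=\lceil\sqrt{\log n}\rceil$ and
$$\hat\mu(\theta)=\frac1{n-k_0}\sum_{i=1}^{n-k_0}W_{i,i+k_0}^{-1-\theta},\qquad \hat\Lambda(\theta)=\frac1{k_0}\log\frac{\hat\mu(\theta)}{\hat\mu(0)^{1+\theta}}\ge0.$$
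Let $\hat r$ be given by (3.1) with $\hat\Lambda$ in place of $\Lambda$ and with $\theta\in\{0,1/k_0,\dots,1\}$. Set
$$\hat k=\lceil\hat r\gamma^{-1}\log n\rceil,\qquad \hat h=e^{-\gamma\hat k/s},\qquad \hat m_n(x)=m_{\hat k,\hat h}(x).$$
This estimator uses only $w$, $\gamma$ and $s$.

**Theorem 2.** *For every $\epsilon>0$,*
$$\sup_{P\in\mathcal P(\gamma,L)}P_n^w\big(|\hat m_n(x)-m(x)|>n^{-r(P)+\epsilon}\big)\longrightarrow0.$$

### 3.2 Optimality of the exponent

Let $S_i=(Y_i,X_{i+1})$, so that $\mathcal G_i=\sigma(S_t,\ t\le i)$. We consider stationary populations $P_0$ that satisfy (A3), (A4) and the following conditions.

**(B1)** $(S_i)$ is a Markov chain whose transition kernel $\mathsf P$ has a density, with respect to the stationary law $\pi$, that is bounded above and away from zero. Moreover $\sup_\sigma\|\mathsf P^j(\sigma,\cdot)-\pi\|_{TV}=O(e^{-\gamma_0j})$ for some $\gamma_0>\gamma$.

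**(B2)** $\phi(Y_i)$ is bounded, and $\operatorname{Var}(\phi(Y_i)\mid\mathcal G_{i-1})$ is bounded away from zero.

For $\eta>0$, let $\mathcal P_\eta(P_0)$ consist of those $P\in\mathcal P(\gamma,L)$ under which the law of $S_i$ given $\mathcal G_{i-1}$ has a density in $[e^{-\eta},e^\eta]$ with respect to $\mathsf P(S_{i-1},\cdot)$.

**Theorem 3.** *Let $P_0$ satisfy (A3), (A4), (B1) and (B2), and let $L$ be sufficiently large.*

*(i) If $\Lambda(1)>0$ under $P_0$, then for all $\eta,\epsilon>0$,*
$$\inf_{\tilde m_n}\ \sup_{P\in\mathcal P_\eta(P_0)}P_n^w\big(|\tilde m_n-m(x)|>n^{-r(P_0)-\epsilon}\big)\longrightarrow1,\tag{3.2}$$
*where the infimum is over all estimators.*

*(ii) Suppose that under $P_0$ the process $(X_i)$ is Markov and that, given this process, the $Y_i$ are independent with laws depending only on $X_i$. Define $\bar\Lambda$ and $\bar r$ by (2.4) and (3.1) with $w$ replaced by $\bar w(u)=\mathbb E(w(Z_0)\mid X_0=u)$. If $\bar\Lambda(1)>0$, then (3.2) holds with $\bar r$ in place of $r(P_0)$, even when the supremum is restricted to laws that satisfy (2.3) and whose regression function differs from that of $P_0$ by an element of a fixed Hölder ball of order $s$.*

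On $\mathcal P_\eta(P_0)$ the function $p$ is within $\eta$ of its value at $P_0$. Hence $r(P)\to r(P_0)$ uniformly as $\eta\to0$, and Theorems 2 and 3(i) identify $r(P_0)$ as the local minimax exponent.

**Remarks.**

1) Whenever $\Lambda(1)>0$, the exponent $r(P)$ is strictly smaller than the exponent $1/(2+d/s)$ of Stone (1980). For independent pairs, $\Lambda(1)>0$ unless $w$ is almost surely constant.

2) Formula (3.1) has two regimes, separated by $\gamma_c=\Lambda'(1)-\Lambda(1)$. If $\gamma\ge\gamma_c$, the maximum is at $\theta=1$ and
$$1/r=2+d/s+\Lambda(1)/\gamma.\tag{3.3}$$
For independent pairs, $e^{\Lambda(1)}=\mathbb E(w)\mathbb E(1/w)$. If $\gamma<\gamma_c$, the maximum is at some $\theta<1$ and the rate is faster than (3.3) would give. The variance of the weights is then produced by blocks too rare to matter. Similar transitions are known for sums of random exponentials (Ben Arous *et al.* (2005)) and in importance sampling (Chatterjee and Diaconis (2018)).

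3) If $w$ depends only on the covariate, then $\bar r=r(P_0)$. At the populations of part (ii), the exponent is therefore exact under the martingale condition (2.3) as well. Such a weight causes no regression bias at all in model (1.1). When $w$ depends on the response, we prove only that the local exponent under (2.3) lies between $r(P_0)$ and $\bar r$.

4) We do not determine the factors $n^{o(1)}$. The least favourable laws have memory of order $\log n$. Theorem 3 therefore does not exclude faster rates when the population is known to be a first-order chain with a smooth transition density.

### 3.3 Insufficiency of ergodicity

The last result shows that $\psi$-mixing cannot be replaced by ergodicity, or even by uniform mixing at a geometric rate.

**Theorem 4.** *Let a pair $(X,Y)$ have regression function $m_0$ and a design density satisfying (A3). Suppose that $\phi(Y)$ is bounded, that $\operatorname{Var}(\phi(Y)\mid X)$ is bounded away from zero, and that $\bar w(X)=\mathbb E(w(X,Y)\mid X)$ is not constant. Then there are constants $a,c>0$ and two stationary, geometrically uniformly mixing laws $P_+,P_-$ with the following properties. Their design densities are bounded above and away from zero, they satisfy (2.3) with $m_\pm=m_0\pm a$, and*
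$$\|P_{+,n}^w-P_{-,n}^w\|_{TV}\le1-c\quad\text{for all }n.$$
*Consequently no estimator of $m(x)$ is consistent under both laws.*

## 4 Examples

### 4.1 Failure of the usual weighting

Let the $Y_i$ be independent and uniform on $[0,1]$. Take $X_i=Y_{i-1}$, $\phi(y)=y$ and $w(u,y)=1+u$, so that $m\equiv1/2$. Under (1.2), the variables $Y_0,\dots,Y_{n-1}$ are independent with density $2(1+y)/3$. The usual estimator, with $k=0$, converges to $5/9$. The choice $k=1$ restores the limit $1/2$.

Apart from its last response, this record has the same law as an unbiased record from the density $2(1+y)/3$. Hence a factor of the weight that depends only on the covariate cannot be left unknown in (1.2), although it can in (1.1).

### 4.2 Size of the loss

Let the pairs be independent, with $X$ uniform on $[0,1]$ and independent of a bounded nondegenerate response. Take $w(u,y)=e^{2u}$ and $s=2$. Then $\Lambda(1)=2\log\sinh1\approx0.323$ and $\gamma_c\approx0.152$. For $\gamma=1$, $0.5$ and $0.2$, formula (3.3) gives $r\approx0.354$, $0.318$ and $0.243$, against the classical value $0.4$.

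## 5 Proofs

We write $a\asymp b$ when $a/b$ is bounded above and away from zero by constants. Empty products equal 1. Fix $\ell\ge1$ with $\bar\psi(\ell)\le1/2$, and put
$$\lambda=e^{p(1)},\qquad T_i=\lambda^{k+1}/W_{i,i+k}.$$
By the definition of $\psi$, every integrable $H\ge0$ that is measurable with respect to $\sigma(Z_t,\ t>i+j)$ satisfies
$$|\mathbb E(H\mid\mathcal F_i)-\mathbb EH|\le\psi(j)\,\mathbb EH.\tag{5.1}$$
The upper bounds rest on two lemmas.

**Lemma 1.** *Assume (A1)–(A3).*

*a) If $H$ is a finite product $\prod_{t>i}w(Z_t)^{c_t}$ with $|c_t|\le2$, then $\mathbb E(H\mid\mathcal F_i)\asymp\mathbb EH$. For $|c|\le2$, the limit $p(c)$ exists and $\mathbb EW_{1,k}^c\asymp e^{kp(c)}$.*

*b) For $k\ge1$, $1\le i\le n-k$, $0\le\theta\le1$ and $\mathcal F_i$-measurable integrable $U$,*
$$|\mathbb E_w(UT_i\mid\mathcal G_{i-1})|\le C\{|\mathbb E(U\mid\mathcal G_{i-1})|+\psi(k)\mathbb E(|U|\mid\mathcal G_{i-1})\},\tag{5.2}$$
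$$\mathbb E_w(|U|T_i^{1+\theta}\mid\mathcal G_{i-1})\asymp e^{k\Lambda(\theta)}\,\mathbb E(|U|\mid\mathcal G_{i-1}).\tag{5.3}$$

*c) For $g\ge0$ and $1\le i\le n$, we have $\mathbb E_w(g(X_i)\mid\mathcal F_{i-\ell-1})\asymp\int_{[0,1]^d}g$.*

**Proof of Lemma 1.** a) Deleting the factors with $t\le i+\ell$ changes $H$ by a factor of at most $K^{2\ell}$. Then (5.1) gives the first claim. It follows that $\mathbb EW_{1,j+k}^c\asymp\mathbb EW_{1,j}^c\,\mathbb EW_{1,k}^c$. One constant multiple of this sequence is therefore submultiplicative and another is supermultiplicative. Fekete's lemma gives the second claim.

b) By a), the denominator in (2.1) is of exact order $\lambda^{n-i+1}$. In the numerator, condition first on $\mathcal F_i$ and apply (5.1) to $W_{i+k+1,n}$, whose mean is of order $\lambda^{n-i-k}$. This proves (5.2). For (5.3), use (2.1) in the same way, together with
$$\mathbb E(W_{i,i+k}^{-\theta}W_{i+k+1,n}\mid\mathcal F_i)\asymp e^{kp(-\theta)}\lambda^{n-i-k}.$$

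c) In Bayes' formula, the weights up to time $i-\ell-1$ cancel and the next $\ell+1$ are bounded above and below. Also $\mathbb E(W_{i+1,n}\mid\mathcal F_i)\asymp\lambda^{n-i}$. The expression is thus of exact order $\mathbb E(g(X_i)\mid\mathcal F_{i-\ell-1})$, and (5.1) and (A3) apply. $\square$

**Lemma 2.** *Let $k\ge1$ and $0\le\theta\le1$. If $\zeta_i$ is $\mathcal F_{i+k}$-measurable and $\mathbb E_w|\zeta_i|^{1+\theta}\le v$, then*
$$\mathbb E_w\Big|\sum_{i=1}^{n-k}\{\zeta_i-\mathbb E_w(\zeta_i\mid\mathcal F_{i-\ell-1})\}\Big|^{1+\theta}\le Cknv.$$

**Proof of Lemma 2.** Within each residue class modulo $k+\ell+1$, the terms are martingale differences. For such differences, $\mathbb E|\sum D_i|^{1+\theta}\le2\sum\mathbb E|D_i|^{1+\theta}$ (von Bahr and Esseen (1965)). Adding the classes costs a factor $(k+\ell+1)^\theta$. $\square$

**Proof of Theorem 1.** Let $M_i$ be the vector of monomials of degree less than $s$ in $(X_i-x)/h$, multiplied by $I\{|X_i-x|\le h\}$. Put $R_i=\phi(Y_i)-q(X_i)$ and
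$$\Gamma=\frac1{nh^d}\sum_{i\le n-k}T_iM_iM_i^\top,\qquad N=\frac1{nh^d}\sum_{i\le n-k}T_iM_iR_i.$$
When $\Gamma$ is invertible, $m_{k,h}(x)-m(x)$ is the constant coordinate of $\Gamma^{-1}N$. Define $\bar\Gamma$ and $\bar N$ by replacing the $i$th term by its $\mathbb E_w$-conditional expectation given $\mathcal F_{i-\ell-1}$.

The part of the window lying in $[0,1]^d$ contains a cube of side $h$ with vertex $x$. Hence (5.3) with $\theta=0$ and Lemma 1c) show that the least eigenvalue of $\bar\Gamma$ is at least some $c>0$.

On the window, (A4) gives $|\mathbb E(R_i\mid\mathcal G_{i-1})|\le Lh^s$ and $\mathbb E(R_i^2\mid\mathcal G_{i-1})\le C$. By (5.2) and Lemma 1c),
$$|\bar N|\le C\{h^s+\bar\psi(k)\}.$$

By (5.3) and Lemma 1c), each entry of $T_iM_iM_i^\top$ and of $T_iM_iR_i$ has absolute moment of order $1+\theta$ at most $Ch^de^{k\Lambda(\theta)}$. Lemma 2 and Markov's inequality now show that $\|\Gamma-\bar\Gamma\|\le c/2$ and $|N-\bar N|\le t$, outside an event of the stated probability. $\square$

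**Proof of Theorem 2.** First take $k=k_0$ in $T_i$, so that $T_i^{1+\theta}\le K^{2k_0+2}=n^{o(1)}$. By (5.3), the conditional means of $T_i^{1+\theta}$ are of exact order $e^{k_0\Lambda(\theta)}\ge1$. By Lemma 2 with exponent 2, the average of the $T_i^{1+\theta}$ differs from the average of these conditional means by $n^{-1/2+o(1)}$ in $L^2$.

The factor $\lambda$ cancels in $\hat\Lambda$. Thus, with probability tending to one uniformly in $P$, we have $|\hat\Lambda-\Lambda|\le C/k_0$ on the grid. Since $\Lambda$ is Lipschitz, it follows that $|\hat r-r|\le C/k_0$, where $r=r(P)$. Hence $|\gamma\hat k-r\log n|\le C\sqrt{\log n}$.

The exponent $r$ is bounded away from zero on the class, so we may assume $\epsilon<r$. For each integer $k$ in the range just found, apply Theorem 1 with $h=e^{-\gamma k/s}$, $t=n^{-r+\epsilon/2}$ and a maximizer $\theta$ of (3.1). Since
$$r\{1+\theta+\theta d/s+\Lambda(\theta)/\gamma\}=\theta,$$
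the probability bound is at most $n^{-\epsilon/2+o(1)}$. A union bound over the $O(\sqrt{\log n})$ values of $k$ completes the proof. $\square$

We now prepare the proof of Theorem 3. The idea is to shift the regression function near $x$, and to tie the shift to a continuation of the record that the biased sample seldom contains.

Until the end of that proof, $\mathbb E$ refers to $P_0$, and $\mathbb E_\sigma$ denotes expectation given $S_0=\sigma$. Constants may depend on $P_0$ and $\gamma$, and $k$ is large. Put $v_t=w(Z_t)$ in case (i) and $v_t=\bar w(X_t)$ in case (ii). Let $V_{a,b}=\prod_{t=a}^bv_t$, and let $p,\Lambda,r$ be computed from $v$. In both cases $\mathbb EV_{1,k}=\mathbb EW_{1,k}$, so $\lambda$ is unchanged.

We use the following classical facts. An integral operator whose kernel, with respect to a probability measure, is bounded above and away from zero has a simple isolated leading eigenvalue. The corresponding eigenfunction is bounded above and away from zero (Birkhoff (1957)). Such an eigenvalue is analytic under analytic perturbation (Kato (1966)). Applied to $g\mapsto\mathbb E_\sigma(v_1^cg(S_1))$, these facts show that $p$ is analytic and that
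$$\mathbb E_\sigma V_{1,k}^c\asymp e^{kp(c)},\qquad|c|\le2.\tag{5.4}$$

Let $\omega\asymp1$ solve $\mathbb E_\sigma\{w(Z_1)\omega(S_1)\}=\lambda\omega(\sigma)$. Let $Q$ be the law of the chain that starts from $\pi$ and has transition density $w(Z_1)\omega(S_1)/\{\lambda\omega(S_0)\}$ with respect to $\mathsf P$. By telescoping,
$$dP_{0,n}^w/dQ\asymp1\quad\text{on }\sigma(S_0,\dots,S_n).\tag{5.5}$$

Let $\theta\in(0,1]$ maximize (3.1), that is, minimize $\{\gamma+\Lambda(\theta)\}/\theta$. Put
$$\nu=p'(-\theta),\qquad I=\theta\Lambda'(\theta)-\Lambda(\theta)=-\theta\nu-p(-\theta)\ge0.$$
The derivative of the minimized function is $(I-\gamma)/\theta^2$. Hence $I\le\gamma$, with equality if $\theta<1$. It follows that $(\gamma-I)/\theta=\gamma-I$, and therefore
$$\gamma/r=(2+d/s)\gamma+\Lambda'(\theta)-I.\tag{5.6}$$
Moreover $\Lambda'(\theta)=\log\lambda-\nu$ is positive. Indeed, it is at least $\Lambda(1)$ if $\theta=1$, and at least $\gamma$ otherwise. Finally let $J=\{u:|u-x|\le k^{-2}\}$.

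**Lemma 3.** *There is a function $a=a(S_0,\dots,S_k)$ with the following properties.*

*a) It vanishes if one of $X_2,\dots,X_{k+1}$ lies in $J$. In case (ii) it depends only on $X_1,\dots,X_{k+1}$.*

*b) For every $\sigma$,*
$$\mathbb E_\sigma a=1,\qquad \mathbb E^Q_\sigma a=0,\qquad \mathbb E_\sigma^Qa^2\le Ce^{-k(\Lambda'(\theta)-I)+2k^{2/3}}.$$

*c) The conditional mean of $|a|$, given all $S_t$ outside a stretch of $j\ge0$ consecutive indices in $\{1,\dots,k\}$, is at most $Ce^{(k-j)I+3k^{2/3}}$.*

**Proof of Lemma 3.** Define
$$\Omega_0=\{X_2,\dots,X_{k+1}\notin J\},\qquad \Omega_1=\Omega_0\cap\Big\{\max_{j\le k}|\log V_{1,j}-j\nu|\le k^{2/3}\Big\}.$$
Consider the chain started at $\sigma$ and reweighted by $V_{1,k}^{-\theta}$. By (5.4), under this law the mean of $\exp\{c(\log V_{1,j}-j\nu)\}$ is at most $Ce^{Cjc^2}$ for $|c|\le1$. Taking $c=\pm k^{-1/2}$ shows that the restriction on the maximum fails with probability at most $Cke^{-k^{1/6}}$.

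Under the same law, and also under $Q$, each of $S_1,\dots,S_k$ has a bounded density with respect to $\pi$. So $\Omega_0$ fails with probability $O(k^{1-2d})$. Consequently
$$a_0:=I_{\Omega_1}V_{1,k}^{-\theta}e^{-kp(-\theta)}$$
satisfies $\mathbb E_\sigma a_0\asymp1$.

On $\Omega_1$ we have $a_0\le e^{kI+k^{2/3}}$ and $\lambda^{-k}V_{1,k}\le e^{-k\Lambda'(\theta)+k^{2/3}}$. In both cases $\mathbb E^Q_\sigma a_0\asymp\lambda^{-k}\mathbb E_\sigma(a_0V_{1,k})$; in case (ii) this follows by integrating out the responses. Hence $\mathbb E_\sigma^Qa_0\to0$ uniformly in $\sigma$, and $\mathbb E^Q_\sigma a_0^2$ obeys the bound in b).

Set
$$c(\sigma)=\frac{\mathbb E_\sigma^Qa_0}{Q_\sigma(\Omega_0)},\qquad a=\frac{a_0-c(S_0)I_{\Omega_0}}{\mathbb E_{S_0}\{a_0-c(S_0)I_{\Omega_0}\}}.$$
The denominator is of exact order 1, and $c(\sigma)^2\le C\mathbb E_\sigma^Qa_0^2$. This proves b). It also proves a), because in case (ii) both $c(S_0)$ and the denominator depend only on $X_1$.

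For c), note that $|a|\le C(a_0+1)$. If the stretch is $\{l+1,\dots,l+j\}$, the definition of $\Omega_1$ gives
$$a_0\le e^{(k-j)I+3k^{2/3}}\,V_{l+1,l+j}^{-\theta}\,e^{-jp(-\theta)}.$$
By (B1), the law of the stretch given all other variables has a bounded density with respect to its law given $S_l$. Now apply (5.4). $\square$

We next construct the alternative. Put
$$\delta=e^{-\gamma k-k^{3/4}},\qquad h=\delta^{1/s},\qquad b(u)=\delta\,\chi((u-x)/h).$$
Here $\chi$ is smooth, $0\le\chi\le1$, $\chi(u)=1$ for $|u|\le1/2$, and $\chi(u)=0$ for $|u|\ge1$. The function $b$ vanishes outside $J$ and has bounded Hölder norm of order $s$.

Let $O_i=\{X_{i+1}\notin J\}$, and let $\bar\phi_i$ be the mean of $\phi(Y_i)$ given $\mathcal G_{i-1}$ and $O_i$. Define
$$\xi_i=\frac{I_{O_i}(\phi(Y_i)-\bar\phi_i)}{\mathbb E\{I_{O_i}(\phi(Y_i)-\bar\phi_i)^2\mid\mathcal G_{i-1}\}},\qquad u_i=b(X_i)\,\xi_i\,a(S_i,\dots,S_{i+k}).$$
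Since $P_0(O_i\mid\mathcal G_{i-1})\to1$ uniformly, (B2) shows that $\xi_i$ is bounded. It is a function of $(S_{i-1},S_i)$, and
$$\mathbb E(\xi_i\mid\mathcal G_{i-1})=0,\qquad\mathbb E(\xi_i\phi(Y_i)\mid\mathcal G_{i-1})=1.$$

The variable $u_i$ can be nonzero only if $X_i\in J$ and $X_{i+1},\dots,X_{i+k+1}\notin J$. In particular,
$$u_iu_t=0\quad\text{for }0<t-i\le k+1.\tag{5.7}$$
Put $\beta=Ce^{3k^{2/3}-k^{3/4}}$, which tends to zero faster than any power of $k$. By Lemma 3c) and $I\le\gamma$, every stretch $\mathcal J$ of $j\ge0$ consecutive indices in $\{i+1,\dots,i+k\}$ satisfies
$$\mathbb E(|u_i|\mid S_t,\ t\notin\mathcal J)\le\beta e^{-\gamma j}.\tag{5.8}$$
The case $j=0$ gives $|u_i|\le\beta$.

Define $P_1$ by letting the law of $S_t$ given $\mathcal G_{t-1}$ have density
$$\frac{\prod_{i=t-k}^{t}\{1+\mathbb E(u_i\mid\mathcal G_t)\}}{\prod_{i=t-k}^{t-1}\{1+\mathbb E(u_i\mid\mathcal G_{t-1})\}}\tag{5.9}$$
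with respect to $\mathsf P(S_{t-1},\cdot)$. In each product, only the largest $i$ with $X_i\in J$ can contribute. So each product equals one plus the sum of its conditional expectations. As $\mathbb E(u_t\mid\mathcal G_{t-1})=0$, expression (5.9) is indeed a density.

It equals $1+O(\beta)$ and depends only on $S_{t-k-1},\dots,S_t$. It therefore defines a Markov chain of finite order satisfying Doeblin's condition, and we take $P_1$ to be its stationary law. By telescoping, the conditional likelihood ratio of $(S_1,\dots,S_n)$ given $\mathcal G_0$ is
$$\frac1{1+D}\prod_{i=1-k}^{n}\{1+\mathbb E(u_i\mid\mathcal G_n)\},\qquad D=\sum_{i=1-k}^0\mathbb E(u_i\mid\mathcal G_0),\quad|D|\le\beta.\tag{5.10}$$

**Lemma 4.** *If $L$ is sufficiently large, then for every $\eta>0$ and all large $k$ we have $P_1\in\mathcal P_\eta(P_0)$, and $m(x)$ is larger by $\delta$ under $P_1$ than under $P_0$. In case (ii), $P_1$ satisfies (2.3) with the regression function increased by $b$.*

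**Proof of Lemma 4.** Since (5.9) is $1+O(\beta)$, the neighbourhood condition, (A3) and the moment bound in (A4) hold.

If $X_t\in J$, then (5.9) equals $1+b(X_t)\xi_t$, and the conditional mean of $\phi(Y_t)$ increases by exactly $b(X_t)$. If $X_t\notin J$, it changes by $O(\beta)$, which is at most $|X_t-x|^s$. Since $|b(u)-\delta|\le2^s|u-x|^s$, condition (A4) holds with $q+\delta$ in place of $q$.

In case (ii), when $X_t\notin J$, the density (5.9) depends on $S_t$ only through $X_{t+1}$. Under $P_0$ this variable is independent of $Y_t$ given $\mathcal G_{t-1}$. The conditional mean is then unchanged, which proves (2.3).

It remains to prove (A2). Let $H_j=H(S_{j+1},\dots,S_{j+l})$, where $H\ge0$ is bounded and not almost surely zero. For given $j\ge0$ put
$$U_t=\prod_{i=t}^{j+l}(1+u_i),\qquad F_j=H_jU_{j+2},\qquad g_j(\sigma)=\mathbb E_\sigma(H_jU_1).$$
The variable $F_j$ is a nonnegative function of $(S_t)_{t>j}$. Normalize $H$ so that $\mathbb EF_j=1$. By (B1), $\mathbb E(F_j\mid\mathcal G_0)\asymp1$ and $g_0\asymp1$.

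For $1-k\le i\le\min(1,j)$, consider
$$\Delta_{i,j}=\mathbb E\big(u_iH_jU_{\max(i,0)+1}\mid\mathcal G_0\big).$$
If $j<i+k$, then (5.7) gives $\Delta_{i,j}=\mathbb E(u_iF_j\mid\mathcal G_0)$. Applying (5.8) to the stretch $\{\max(i,0)+1,\dots,j\}$, we get
$$|\Delta_{i,j}|\le C\beta e^{-\gamma j}.\tag{5.11}$$
If $j\ge i+k$, then (5.7) and the Markov property give
$$\Delta_{i,j}=\mathbb E\{u_i\,g_{j-i-k}(S_{i+k})\mid\mathcal G_0\}.\tag{5.12}$$
In either case, (5.8) also gives
$$\mathbb E(|u_i|\mid\mathcal G_0)\le C\beta e^{-\gamma(i+k)}.\tag{5.13}$$

For $j\ge1$ we have $g_j=\mathsf Pg_{j-1}+f_j$, where $f_j(S_0)=\Delta_{1,j}$. For $j\le k$, (5.11) gives $\|f_j\|_\infty\le C\beta e^{-\gamma j}$. For $j>k$, (5.12), (5.13) and $\mathbb E(u_1\mid\mathcal G_0)=0$ give
$$\|f_j\|_\infty\le C\beta e^{-\gamma k}\operatorname{osc}(g_{j-k-1}).$$
By (B1), for $j\ge0$,
$$\operatorname{osc}(g_j)\le C_1\Big\{e^{-\gamma_0j}+\sum_{t=1}^je^{-\gamma_0(j-t)}\|f_t\|_\infty\Big\}.$$
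Since $\gamma_0>\gamma$ and $\beta\to0$, induction on $j$ yields $\operatorname{osc}(g_j)\le2C_1e^{-\gamma j}$ and $\|f_j\|_\infty\le C\beta e^{-\gamma j}$ for all $j$. Moreover $\pi g_j-\pi g_{j-1}=\pi f_j$. Hence there is a constant $\bar g=O(1)$ with $\|g_j-\bar g\|_\infty\le Ce^{-\gamma j}$.

By (5.10) and (5.7),
$$(1+D)\,\mathbb E_{P_1}(H_j\mid\mathcal G_0)=g_j(S_0)+\sum_{i=1-k}^0\Delta_{i,j}.$$
At most one index contributes to the sum, and only the same index can contribute to $D$. For this index, (5.11)–(5.13) give
$$\Delta_{i,j}=\bar g\,\mathbb E(u_i\mid\mathcal G_0)+O(\beta e^{-\gamma j}).$$
Therefore $\mathbb E_{P_1}(H_j\mid\mathcal G_0)=\bar g+O(e^{-\gamma j})$.

For $j=0$, the same identity and (5.11) give $\mathbb E_{P_1}H_0\asymp1$. By stationarity,
$$|\mathbb E_{P_1}(H_j\mid\mathcal G_0)-\mathbb E_{P_1}H_j|\le Ce^{-\gamma j}\,\mathbb E_{P_1}H_j,$$
with $C$ independent of $H$, $l$ and $k$. By approximation this extends to all events of $\sigma(S_t,\ t>j)$. Finally, $\mathcal F_0\subset\mathcal G_0$ and $\sigma(Z_t,\ t>j)\subset\sigma(S_t,\ t>j-1)$, which gives (A2). $\square$

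**Proof of Theorem 3.** Choose $r<r'<r+\epsilon$ and $k=\lceil r'\gamma^{-1}\log n\rceil$, so that $\delta=n^{-r'+o(1)}$. Put $\Pi_t=\prod_{i=1}^t(1+u_i)$.

Applying (5.9) over $k$ steps and using (B1), we see that $S_0$ has density $1+o(1)$ with respect to $\pi$ under $P_1$, uniformly. In (5.10), at most one factor with $i\le0$ and at most one with $i>n-k$ differ from 1. Hence, uniformly on $\sigma(S_0,\dots,S_n)$,
$$dP_1/dP_0=(1+o(1))\,\Pi_{n-k}.\tag{5.14}$$
The two biased laws carry the same factor $W_{1,n}$, so their likelihood ratio is proportional to (5.14).

By (5.7),
$$\Pi_t=1+\sum_{i=1}^tu_i\Pi_{i-k-2}.$$
Under $Q$, the terms of this sum have mean zero and are orthogonal. For indices at distance at most $k+1$, orthogonality is (5.7). For the others it follows from $\mathbb E^Q(u_i\mid\mathcal G_i)=0$.

The variable $\Pi_{i-k-2}$ is $\mathcal G_{i-2}$-measurable. By Lemma 3b) and (5.6),
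$$\mathbb E^Q(u_i^2\mid\mathcal G_{i-2})\le C\delta^2h^de^{-k(\Lambda'(\theta)-I)+2k^{2/3}}=:\tau_n,\qquad \tau_n=n^{-r'/r+o(1)}.$$
For $i=1$ the same bound holds for the unconditional mean. By induction, $\mathbb E^Q\Pi_t^2\le(1+\tau_n)^t$. Since $n\tau_n\to0$, we obtain $\mathbb E^Q(\Pi_{n-k}-1)^2\to0$. By (5.5) and (5.14),
$$\|P_{1,n}^w-P_{0,n}^w\|_{TV}\longrightarrow0.$$

Now fix an integer $M$ and repeat the construction with $jb/M$ in place of $b$, for $j=0,\dots,M$. The resulting $M+1$ biased laws merge in total variation. Their values of $m(x)$ are separated by $\delta/M$, which eventually exceeds $2n^{-r-\epsilon}$. Under at least one of these laws, any estimator is therefore within $n^{-r-\epsilon}$ of the truth with probability at most $1/(M+1)+o(1)$. Letting $M\to\infty$ and using Lemma 4 proves both parts. $\square$

**Proof of Theorem 4.** Let $f$ be the density of $X$, let $F(dy\mid u)$ be the conditional law of $Y$, and now put $\lambda=\mathbb E\bar w(X)$. Define
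$$\xi(u,y)=c_1\frac{\phi(y)-m_0(u)}{\operatorname{Var}(\phi(Y)\mid X=u)},$$
with $c_1>0$ so small that $|\xi|\le1$.

Let $t_j=(1+c_2j)^{-2}$. Since $\bar w(X)$ is not constant, we can choose $\beta_j$ so that the density $f_j=f\{1+\beta_j(\bar w-\lambda)\}$ satisfies
$$\int\bar wf_j=\lambda\,t_{j+1}/t_j.$$
For small $c_2>0$ we have $f/2\le f_j\le2f$ for all $j\ge0$. There is a constant $C_0$ such that $\sum_{j=0}^nt_jt_{n-j}\le C_0t_n$ for all $n$. Fix $\rho\in(0,1)$ with $2\rho C_0/(1-\rho)\le1/2$.

Let $B_i$ be independent Bernoulli variables with mean $\rho$, and let $N_i=\min\{j\ge0:B_{i-1-j}=1\}$. Under $P_\pm$, given $(B_i)$, let the pairs be independent. The covariate $X_i$ has density $f_{N_i}$, and $Y_i$ has conditional law $\{1\pm B_i\xi(X_i,y)\}F(dy\mid X_i)$.

As $B_i$ is independent of $\mathcal G_{i-1}$, condition (2.3) holds with $m_\pm=m_0\pm c_1\rho$. The process restarts after each $i$ with $B_i=1$. Its uniform mixing coefficient across a gap of $j$ observations is thus at most $(1-\rho)^j$.

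Given $(B_i)$, the mean of $w(Z_i)$ is at most $(1+B_i)\lambda t_{N_i+1}/t_{N_i}$, with equality when $B_i=0$. Split $\{1,\dots,n\}$ after each of the $l$ indices with $B_i=1$. The products telescope on each piece, and on the first piece we use $t_{N_1+j}\le t_j$. Writing $t^{*l}$ for convolution powers, we obtain
$$\mathbb E_\pm W_{1,n}\le\mathbb E(t_{N_1}^{-1})\,(1-\rho)^n\lambda^n\sum_{l\ge0}\Big(\frac{2\rho}{1-\rho}\Big)^lt_n^{*(l+1)}\le C(1-\rho)^n\lambda^nt_n.$$

The event $\{B_0=1,\ B_1=\dots=B_n=0\}$ contributes exactly $\rho(1-\rho)^n\lambda^nt_n$ to this mean. It therefore has probability at least $\rho/C$ under both biased laws. Given this event, the two laws of $(Z_1,\dots,Z_n)$ coincide. This proves the theorem with $a=c_1\rho$ and $c=\rho/C$. $\square$
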